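\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rem}[prop]{Remark}
\newtheorem{eg}[prop]{Example}
\newtheorem{dfn}[prop]{Definition}
\newtheorem{que}{Question}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\shBIS}{\mathrm{\#BIS}}

\title{Rotation Posets of Restricted Preferences:\\ Short Proofs and Two Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The stable matchings of an instance correspond to the downsets of its \emph{rotation poset}. Cheng and Rosenbaum proved that every finite poset is the rotation poset of a $3$-bounded instance, of a $6$-attribute instance, and of an instance in which the men use only two distinct lists. For complete lists, they also proved that pathwidth $k$ can be realized with range $O(k)$, and that range $k$ forces pathwidth $O(k^2)$.

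We give short proofs of all five statements. The four constructions rest on one elementary lemma, which lists the stable matchings directly, without running the Gale--Shapley algorithm or eliminating rotations. The first three statements come from a single construction. It needs only two attributes in place of six, and two is optimal.
\end{abstract}

\section{Introduction}

In the stable marriage problem of Gale and Shapley~\cite{GS}, $n$ men and $n$ women rank each other, and one seeks a matching in which no man and woman would both rather be together. Irving and Leather~\cite{IL} showed that the stable matchings of an instance $I$ are encoded by the downsets of a poset $\calR(I)$, the rotation poset. An instance \dft{realizes} a poset $\calP$ if $\calR(I)\cong\calP$.

Every finite poset is realized by some instance~\cite{Blair,IL}. Preferences met in applications, however, tend to have structure. The lists may be short (the \emph{$k$-bounded} model), computed from a few numerical scores (\emph{$k$-attribute}), shared by large groups (\emph{$(k_1,k_2)$-list}), or close to a common ranking (\emph{$k$-range}). Following Bhatnagar, Greenberg and Randall~\cite{BGR}, Cheng and Rosenbaum~\cite{CR} asked which posets survive these restrictions. They found that all posets survive in the first three models for suitable fixed parameters, while the fourth model is governed by pathwidth. The purpose of this paper is to prove their results more simply.

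\subsection{Our Contributions}

Throughout, $\calP$ is a nonempty finite poset whose Hasse diagram has $p$ vertices and $q$ edges. Lists are strict, and they are complete except in the $k$-bounded model.

\paragraph{One lemma for all constructions.}
As in~\cite{CR}, we represent each element of $\calP$ by a cycle of agents and each covering relation by one further acceptable pair. Much of the work in~\cite{CR} goes into computing the rotations of this sparse instance and showing, model by model, that completing the lists preserves them. This involves an induction over rotation eliminations, symmetric shortlists, and separate analyses of the Gale--Shapley algorithm for the list and range models. Lemma~\ref{lem:main} replaces all of these steps. Its two hypotheses can be read off the lists, and its proof takes three paragraphs.

\paragraph{One construction for three models.}
We write the women in two words and let the men be short segments of these words. The result is an instance of size $2(p+q)$ that realizes $\calP$, is both $(2,\infty)$-list and $2$-attribute, and can be pruned to a $3$-bounded instance with the same stable matchings (Theorem~\ref{thm:universal}). This contains Theorems~4.2, 4.7 and~5.5 of~\cite{CR}, including their size and time bounds. The cyclic polytopes and perturbation estimates used there are not needed, since our men lie on the two coordinate axes of the plane. In particular, we confirm the conjecture in~\cite[Section~9]{CR} that three attributes suffice.

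\paragraph{Range and pathwidth.}
A path decomposition of width $k$ yields an instance of range at most $5(k+1)$ (Theorem~\ref{thm:construct}). Conversely, an instance of range at most $k$ has a rotation poset of pathwidth less than $(6k-5)^2$ (Theorem~\ref{thm:upper}). These are Theorems~6.7 and~7.9 of~\cite{CR}, where the bounds obtained are $9(k+2)$ and $50k^2$. Here the underlying ideas are those of~\cite{CR}, and our contribution is the shorter verification.

\subsection{Related Work}

Blair~\cite{Blair} proved that every finite distributive lattice is a lattice of stable matchings. Small instances were given by Irving and Leather~\cite{IL} and by Gusfield et al.~\cite{GILS}. Eppstein~\cite[Theorem~4.1]{Epp} showed that the graph of stable pairs can be taken to have maximum degree three, which gives another route to the existence of $3$-bounded realizations.

Bhatnagar et al.~\cite{BGR} introduced the attribute, list and range models, and realized a particular family of posets in each. Chebolu, Goldberg and Martin~\cite{CGM} realized the posets given by bipartite graphs with three attributes, and showed that one attribute yields only chains. Their construction groups the edges of the graph once by lower endpoint and once by upper endpoint, as our two words do. We are not aware of an earlier realization of all posets with fewer than six attributes.

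Lemma~\ref{lem:main} uses two familiar ideas. Its second hypothesis says that two given matchings are outcomes of serial dictatorships (see~\cite{AS}); such orders are implicit in the proposal sequences of~\cite{CR}. The middle step of its proof is the classical argument that the two sides have opposed interests in stable matchings (see~\cite{Knuth,GI}).

\subsection{Paper Overview}

Section~\ref{sec:background} gives the definitions and the two textbook facts that the structural proofs use. Section~\ref{sec:generic} proves the main lemma, and Sections~\ref{sec:three} and~\ref{sec:construct} apply it. Section~\ref{sec:upper} bounds pathwidth in terms of range. Sections~\ref{sec:algo} and~\ref{sec:discussion} record consequences and questions. No proof depends on a result of~\cite{CR}.

\section{Background and Preliminaries}
\label{sec:background}

An \dft{instance} of \dft{size} $n$ has $n$ men and $n$ women. Each agent has a strictly ordered list of acceptable agents of the other sex, best first, and acceptability is mutual. The \dft{rank} of an agent on a list is that agent's position, starting from $1$. A \dft{matching} $\mu$ is a set of disjoint acceptable pairs, and $\mu(a)$ denotes the partner of $a$. Being unmatched is worse than having any acceptable partner. An acceptable pair \dft{blocks} $\mu$ if both members prefer each other to their situation in $\mu$. A matching is \dft{stable} if no pair blocks it. Two agents matched in some stable matching are \dft{stable partners}.

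\subsection{Posets and Pathwidth}

The \dft{Hasse diagram} $H(\calP)=(V,E)$ has an edge $(u,v)$ whenever $v$ covers $u$. After a topological sort, which takes $O(p+q)$ time, we may assume that $V=[p]=\{1,\dots,p\}$ and that $u<v$ for every edge $(u,v)$. A set $Z\subseteq V$ is a \dft{downset} if no edge $(u,v)$ has $v\in Z$ and $u\notin Z$.

A \dft{path decomposition} of a graph is a sequence of vertex sets, called \dft{bags}, such that each vertex lies in a nonempty interval of bags and the ends of each edge share a bag. Its \dft{width} is the largest bag size minus one. The \dft{pathwidth} of $\calP$ is the least width of a path decomposition of $H(\calP)$, with directions ignored.

\subsection{The Rotation Poset}

A \dft{rotation} is a cyclic sequence $(m_1,w_1),\dots,(m_\ell,w_\ell)$ of pairs from a stable matching $\mu$ in which $w_{i+1}$ is $m_i$'s favorite among the women who prefer him to their partners in $\mu$. The rotation \dft{moves} each $m_i$ from $w_i$ to $w_{i+1}$, and the resulting matching is again stable. Thus consecutive men in a rotation have a common stable partner. We order the stable matchings by putting $\mu\le\mu'$ if every man weakly prefers $\mu$ to $\mu'$.

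\begin{thm}[Irving and Leather~\cite{IL}; see {\cite[Section~2.5]{GI}}]
\label{thm:IL}
The rotations of $I$, ordered by precedence, form a poset $\calR(I)$ whose downsets, ordered by inclusion, are order-isomorphic to the stable matchings of $I$. No pair belongs to two rotations.
\end{thm}

This holds also for incomplete lists when the stable matchings are perfect, the only incomplete case we need. A finite poset can be recovered from the inclusion order on its downsets (Birkhoff~\cite{Birk}), because the downsets that cover exactly one other downset are the principal ones. Hence \emph{$I$ realizes $\calP$ as soon as its stable matchings are order-isomorphic to the downsets of $\calP$.}

The second fact is used only for the pathwidth bound and the algorithmic consequences.

\begin{thm}[Gusfield~\cite{Gus}; see {\cite[Sections~3.2--3.3]{GI}}]
\label{thm:Gus}
For an instance $I$ of size $n$ with complete lists, one can compute in $O(n^2)$ time all rotations and a digraph $G(I)$ on them whose transitive closure is $\calR(I)$. For each edge $(\rho,\sigma)$ of $G(I)$ there are a woman $w$ in $\rho$ and a man $m$ in $\sigma$ such that either
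\begin{enumerate}
\item $\rho$ moves $m$ to $w$, or
\item $\rho$ moves $w$ from below $m$ to above $m$ on her list, and $\sigma$ moves $m$ from above $w$ to below $w$ on his list.
\end{enumerate}
\end{thm}

\subsection{Restricted Preference Models}

An instance is \dft{$k$-bounded} if no list has more than $k$ entries. An instance with complete lists is
\begin{itemize}
\item \dft{$k$-attribute} if each agent has a \dft{profile}, consisting of a point of $\R^k$ and a linear function on $\R^k$, and ranks the other sex by strictly decreasing value of that function at their points;
\item \dft{$(k_1,k_2)$-list} if the men use at most $k_1$ distinct lists and the women at most $k_2$, where $\infty$ means no restriction;
\item \dft{$k$-range} if any two ranks received by the same agent differ by at most $k-1$. The least such $k$ is the \dft{range} of the instance.
\end{itemize}
Each class grows with its parameters.

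\section{A Generic Construction}
\label{sec:generic}

We begin with the sparse instance of~\cite[Section~3]{CR}, described without edge colors.

\begin{dfn}
A \dft{frame} for $\calP$ is a bipartite graph $F$ on men and women that consists of
\begin{itemize}
\item disjoint cycles $C_v$, one for each $v\in V$, which together cover all agents, and
\item one \dft{link} for each $(u,v)\in E$, joining a woman of $C_u$ to a man of $C_v$.
\end{itemize}
The edges of each cycle are assigned alternately to two perfect matchings $\mu_0$ and $\mu_1$ of $F$. The \dft{frame lists} of a man $m$ and a woman $w$ are
\[
m:\ \mu_0(m),\ \text{women linked to $m$},\ \mu_1(m);
\qquad
w:\ \mu_1(w),\ \text{men linked to $w$},\ \mu_0(w),
\]
with the linked agents in any fixed order. For $Z\subseteq V$, let $\mu_Z$ be the matching that agrees with $\mu_1$ on the cycles $C_v$ with $v\in Z$ and with $\mu_0$ on the others.
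\end{dfn}

\begin{lem}
\label{lem:main}
Let $F$ be a frame for $\calP$. Let $I$ be an instance on the same agents in which each agent's list contains that agent's frame list as a subsequence. Suppose that:
\begin{enumerate}
\item[(a)] In every acceptable pair outside $F$, some member ranks the other below his or her entire frame list.
\item[(b)] The women can be ordered so that each man $m$ prefers to $\mu_0(m)$ only women who precede $\mu_0(m)$. The men can be ordered so that each woman $w$ prefers to $\mu_1(w)$ only men who precede $\mu_1(w)$.
\end{enumerate}
Then the stable matchings of $I$ are exactly the matchings $\mu_Z$ with $Z$ a downset, and $I$ realizes $\calP$.
\end{lem}

\begin{proof}
By (a), no pair outside $F$ blocks $\mu_Z$. No cycle edge blocks it either, since on each cycle all the men or all the women have the first entry of their frame lists. On the link for $(u,v)$, the man prefers the woman to his partner exactly when $v\in Z$, and she prefers him to her partner exactly when $u\notin Z$. So $\mu_Z$ is stable if and only if $Z$ is a downset. In particular, $\mu_0$ and $\mu_1$ are stable.

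Now let $\mu$ be any stable matching. Suppose some woman is worse off in $\mu$ than in $\mu_0$. Let $w$ be the first such woman in the order from (b), and let $m=\mu_0(w)$. Since $(m,w)$ does not block $\mu$, the man $m$ has a partner $w'=\mu(m)$ whom he prefers to $w$. Since $(m,w')$ does not block $\mu_0$, the woman $w'$ is also worse off in $\mu$ than in $\mu_0$. But $w'$ precedes $w$, a contradiction. Symmetrically, no man is worse off in $\mu$ than in $\mu_1$. Thus every agent does at least as well as the last entry of his or her frame list. So $\mu$ is perfect, and $\mu\subseteq F$ by (a).

Give each agent of $C_v$ the weight $v$. The men and the women have the same total weight. A cycle edge joins equal weights, whereas on a link the man is heavier. A perfect matching of $F$ therefore uses no link, and so $\mu=\mu_Z$ for some $Z$. Finally, $\mu_Z\le\mu_{Z'}$ if and only if $Z\subseteq Z'$, so $I$ realizes $\calP$.
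\end{proof}

The frame lists themselves satisfy (a) and (b) vacuously, so they realize $\calP$. Taking every $C_v$ to be a $4$-cycle recovers the instance of size $2p$ in~\cite{CR}.

\section{\texorpdfstring{$k$-Bounded, $k$-List and $k$-Attribute}{k-Bounded, k-List and k-Attribute} Preferences}
\label{sec:three}

\subsection{Creating the Frame}

Take two women $x_v,y_v$ for each $v\in V$ and two women $w_e,z_e$ for each $e\in E$. If $e_1,\dots,e_r$ are the edges leaving $v$ and $f_1,\dots,f_s$ are the edges entering $v$, form the words
\[
A_v=x_v\,w_{e_1}\cdots w_{e_r}\,y_v,
\qquad
B_v=y_v\,w_{f_1}z_{f_1}\cdots w_{f_s}z_{f_s}\,x_v .
\]
Cut them into \dft{segments} that overlap at their ends:
\begin{align*}
A_v:&\quad (x_v\,w_{e_1}),\ (w_{e_1}w_{e_2}),\ \dots,\ (w_{e_r}\,y_v);\\
B_v:&\quad (y_v\,w_{f_1}z_{f_1}),\ (z_{f_1}w_{f_2}z_{f_2}),\ \dots,\ (z_{f_{s-1}}w_{f_s}z_{f_s}),\ (z_{f_s}\,x_v).
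\end{align*}
A word with only two letters is a single segment. Create one man for each segment, and let the segment be his frame list.

This defines a frame. Joining each man to the first letter of his segment (by $\mu_0$) and to the last (by $\mu_1$) produces, for each $v$, a cycle $C_v$ through the women
\begin{equation}
\label{eq:cycle}
x_v,\ w_{e_1},\dots,w_{e_r},\ y_v,\ z_{f_1},\dots,z_{f_s}.
\end{equation}
For each edge $f=(u,v)$, the middle letter $w_f$ links a woman of $C_u$ to a man of $C_v$.

\subsection{Completing the Lists}

Let $A=A_1\cdots A_p$ and $B=B_1\cdots B_p$. Every woman occurs exactly once in $B$, and every woman except the $z_e$ occurs exactly once in $A$. Each word has $N=p+q$ segments. Name their men $a_1,\dots,a_N$ and $b_1,\dots,b_N$ from left to right. Every $b_j$ gets the list $B$. Every $a_i$ gets the list $A$, followed by the $z_e$ in a fixed order.

For $0\le i\le N$ and $1\le j\le N$, define the list
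\[
L(i,j)=b_1\cdots b_{j-1}\ \ a_1\cdots a_i\ \ b_j\ \ a_{i+1}\cdots a_N\ \ b_{j+1}\cdots b_N .
\]
Each woman's frame list has the form shown below, for indices determined by the woman. She receives the complete list in the last column, which contains her frame list as a subsequence.
\[
\begin{array}{c|l|l}
\text{woman}&\text{frame list}&\text{complete list}\\ \hline
w_e & a_i\ \ b_j\ \ a_{i+1} & L(i,j)\\
y_v & a_i\ \ b_j & L(i,j)\\
x_v & b_j\ \ a_h & L(0,j)\\
z_e & b_j\ \ b_{j+1} & L(0,j)
\end{array}
\]
Call the resulting instance $I(\calP)$.

\begin{eg}
For the chain $1\prec 2$, with its single edge, $A=x_1\,w\,y_1\,x_2\,y_2$ and $B=y_1\,x_1\,y_2\,w\,z\,x_2$. The men are
\[
a_1=(x_1w),\quad a_2=(wy_1),\quad a_3=(x_2y_2),\qquad
b_1=(y_1x_1),\quad b_2=(y_2wz),\quad b_3=(zx_2).
\]
The only link is $b_2w$. The woman $w$ has frame list $a_1\,b_2\,a_2$ and complete list $L(1,2)=b_1\,a_1\,b_2\,a_2\,a_3\,b_3$.
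\end{eg}

\begin{thm}
\label{thm:universal}
The instance $I(\calP)$ has size $2(p+q)$, realizes $\calP$, and is both $(2,\infty)$-list and $2$-attribute. Its frame lists form a $3$-bounded instance that has the same stable matchings and also realizes $\calP$. Given $H(\calP)$, the frame lists and the profiles can be computed in $O(p+q)$ time, and the complete lists in $O((p+q)^2)$ time.
\end{thm}

\begin{proof}
The frame lists have length at most three, and the men of $I(\calP)$ use two lists. We check the hypotheses of Lemma~\ref{lem:main} and then give the profiles.

\emph{Condition (a).} Let $(m,w)$ be a pair outside the frame. If $w$ comes after $m$'s segment on his list, we are done. Otherwise $w$ occurs in $m$'s word before his segment, so all her frame neighbors from that word have smaller index than $m$. We claim that $m$ follows her entire frame list. If $m=b_\ell$, then $\ell>j$, so $m$ follows all the $a$'s and all $b$'s of smaller index. If $m=a_\ell$, then $w$ is not a $z_e$, so her frame list consists of $b_j$ and some $a$'s of smaller index. In each of the first three rows of the table, $a_\ell$ follows all of these.

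\emph{Condition (b).} Order the women cycle by cycle, $C_1,\dots,C_p$, and within each cycle as in~\eqref{eq:cycle}. The word $A$ respects this order, which settles the men $a_i$. A man $b_j$ on $C_v$ has as his $\mu_0$-partner $y_v$ or a $z$ of $C_v$. Every earlier letter of $B$ either lies on a cycle $C_u$ with $u<v$, or is $y_v$ or an earlier $z$ of $C_v$. So it precedes that partner. Next, order the men as $b_1,\dots,b_N,a_1,\dots,a_N$. If $\mu_1(w)=b_j$, then $w$ has list $L(0,j)$ and prefers only $b_1,\dots,b_{j-1}$ to him. If $\mu_1(w)=a_i$, she prefers only $b$'s and $a_1,\dots,a_{i-1}$ to him.

\emph{Profiles.} Place each woman at the point whose coordinates are her ranks on the two men's lists. The $a_i$ use the function $(\xi,\eta)\mapsto-\xi$, and the $b_j$ use $(\xi,\eta)\mapsto-\eta$. Place $a_\ell$ at $(N^2+\ell,0)$ and $b_\ell$ at $(0,\ell)$. A woman with list $L(i,j)$ uses the function $-c$, where
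\[
c(\xi,\eta)=\frac{\xi}{N^2+i+\frac12}+\frac{\eta}{j},
\qquad\text{so that}\qquad
c(a_\ell)=1+\frac{\ell-i-\frac12}{N^2+i+\frac12},
\quad c(b_\ell)=\frac{\ell}{j}.
\]
Both sequences increase with $\ell$. We have $c(b_j)=1$, and every other $c(b_\ell)$ is at distance at least $1/j\ge 1/N$ from $1$. Every $c(a_\ell)$ is at distance less than $1/N$ from $1$, below $1$ for $\ell\le i$ and above $1$ for $\ell>i$. Increasing $c$ therefore gives exactly $L(i,j)$, with no ties.

The words, segments and indices are found in linear time, and each profile consists of four rationals with $O(\log N)$ bits. The time bounds follow.
\end{proof}

\begin{rem}
Two attributes are necessary, since one attribute realizes only chains~\cite[Theorem~16]{CGM}. For an $(\infty,2)$-list instance, apply the theorem to the dual of $\calP$ and exchange the sexes, which reverses the order on the matchings $\mu_Z$.
\end{rem}

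\begin{rem}
Theorem~5.3 of~\cite{CR} gives an incomplete instance whose lists on \emph{each} side are subsequences of two master lists. Our frame has this property too. For the men it is clear. For the women $y_v$ and $z_e$, use $a_1\cdots a_Nb_1\cdots b_N$. For the women $x_v$ and $w_e$, list the $b$'s that have no link and then $a_1\cdots a_N$, inserting the man linked to each $w_e$ between her neighbors $a_i$ and $a_{i+1}$.
\end{rem}

\section{From Path Decompositions to \texorpdfstring{$k$}{k}-Range Preferences}
\label{sec:construct}

As in~\cite[Section~6]{CR}, we stretch each cycle along the bags that contain its vertex.

\begin{thm}
\label{thm:construct}
Given $H(\calP)$ and a path decomposition of it of width $k$, one can construct a $5(k+1)$-range instance of size at most $2(k+1)p$ that realizes $\calP$. Beyond reading the input, this takes $O((k+1)^2p^2)$ time.
\end{thm}

\begin{proof}
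Discard every bag in which no vertex appears for the first time, and write each remaining bag twice. This gives a path decomposition $X_1,X_2,\dots$ with at most $2p$ bags. \emph{Layer} $i$ consists of a man $m_{v,i}$ and a woman $w_{v,i}$ for each $v\in X_i$.

Suppose that $v$ lies in $X_s,\dots,X_t$, so $s<t$. The edges $m_{v,i}w_{v,i+1}$ and $w_{v,i}m_{v,i+1}$ for $s\le i<t$ form two disjoint paths from layer $s$ to layer $t$. The edges $m_{v,s}w_{v,s}$ and $m_{v,t}w_{v,t}$ close them into a cycle $C_v$. For $(u,v)\in E$, choose a bag $X_i$ containing both ends and add the link $w_{u,i}m_{v,i}$. With either alternation on each cycle, we obtain a frame whose edges join equal or adjacent layers.

Fix a master order on each sex, sorted by layer. An agent of layer $i$ ranks
\begin{enumerate}
\item first, the agents of layers at most $i-2$, in master order;
\item next, the agent's frame list;
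\item last, everyone else, in master order.
\end{enumerate}
In a pair outside the frame, a member whose layer is no higher than the other's puts the other in the third group. This gives (a). An agent of layer $i$ prefers to the first entry of his or her frame list only agents of layers at most $i-2$, and that entry lies in layer at least $i-1$. So the master orders give (b). By Lemma~\ref{lem:main}, the instance realizes $\calP$.

The list of an agent of layer $i$ differs from the master order only by a permutation of the block formed by layers $i-1,i,i+1$. Hence an agent of layer $j$ always occupies one of the positions that the master order gives to layers $j-2,\dots,j+2$. These are at most $5(k+1)$ consecutive positions. Writing out the lists dominates the running time.
\end{proof}

\section{From \texorpdfstring{$k$}{k}-Range Preferences to Path Decompositions}
\label{sec:upper}

This section condenses the argument of~\cite[Section~7]{CR}. We number the agents by two actual lists, where~\cite{CR} uses minimum ranks. Counting the agents in a window then requires no argument.

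Let $I$ be a $k$-range instance of size $n$, and put $d=k-1$. Number the men $m_1,\dots,m_n$ along one woman's list and the women $w_1,\dots,w_n$ along one man's list. Every rank an agent receives is then within $d$ of that agent's index.

\begin{lem}
\label{lem:band}
If each of $m_i$ and $w_j$ weakly prefers the other to some stable partner, then $|i-j|\le 3d$. In particular, this holds when $m_i$ and $w_j$ are stable partners.
\end{lem}

\begin{proof}
Let $\mu$ be a stable matching such that $m_i$ weakly prefers $w_j$ to $\mu(m_i)$, and let $r$ be the rank he gives $w_j$. By stability, each of his top $r$ women ranks her partner in $\mu$ at least as high as $m_i$. That partner has rank at most $i+d$ on her list, and so has index at most $i+2d$. These $r$ partners are distinct, so $r\le i+2d$ and $j\le r+d\le i+3d$. By symmetry, $i\le j+3d$.
\end{proof}

\begin{thm}
\label{thm:upper}
Let $I$ be a $k$-range instance of size $n$. Then $G(I)$ has a path decomposition of width less than $(6k-5)^2$, which can be computed in $O(k^2n+n^2)$ time. In particular, $\calR(I)$ has pathwidth less than $(6k-5)^2$.
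\end{thm}

\begin{proof}
For $t\in[n]$, let $X_t$ be the set of rotations that contain a man with index in $[t,t+6d]$.

\emph{Intervals.} A rotation lies in $X_t$ exactly when $t\in[i-6d,i]$ for one of its men $m_i$. Consecutive men in a rotation share a stable partner, so by Lemma~\ref{lem:band} their indices differ by at most $6d$ and their intervals meet. The union of these intervals is therefore an interval, and it meets $[n]$.

\emph{Edges.} Let $(\rho,\sigma)$ be an edge of $G(I)$, and take $w$ in $\rho$ and $m$ in $\sigma$ as in Theorem~\ref{thm:Gus}. In both cases of that theorem, Lemma~\ref{lem:band} applies to $(m,w)$. It also applies to $w$ and her partner $m'$ in $\rho$. So the indices of $m$ and $m'$ differ by at most $6d$, and if $t$ is the smaller one, then $\rho,\sigma\in X_t$.

\emph{Width.} Each rotation in $X_t$ contains a pair $(m_i,w_j)$ with $t\le i\le t+6d$ and $|i-j|\le 3d$. There are at most $(6d+1)^2=(6k-5)^2$ such pairs, and each belongs to at most one rotation.

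The rotations, $G(I)$ and the ends of the intervals are found in $O(n^2)$ time, and the bags are written in $O(k^2n)$ time. The last assertion holds because $G(I)$ contains the Hasse diagram of $\calR(I)$.
\end{proof}

\begin{cor}
For no fixed $k$ do the $k$-range instances realize all finite posets.
\end{cor}

\begin{proof}
Put $t$ minimal elements below each of $t$ maximal elements, so that the Hasse diagram is $K_{t,t}$. In any path decomposition, a vertex whose interval ends first shares its last bag with all $t$ of its neighbors. The pathwidth is thus at least $t$. Take $t=(6k-5)^2$.
\end{proof}

\section{Algorithmic Implications}
\label{sec:algo}

Chebolu et al.~\cite{CGM} showed that counting stable matchings takes polynomial time with one attribute and is equivalent to $\shBIS$, the problem of counting independent sets in bipartite graphs, with three or more. Theorem~\ref{thm:universal} supplies the remaining case.

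\begin{cor}
Counting stable matchings is equivalent to $\shBIS$ under approximation-preserving reductions, even for instances that are both $2$-attribute and $(2,\infty)$-list. The same holds for $3$-bounded instances.
\end{cor}

\begin{proof}
Counting the downsets of a finite poset is equivalent to $\shBIS$ under such reductions~\cite{DGGJ}. Theorem~\ref{thm:universal} gives a polynomial-time, count-preserving reduction from that problem. Theorems~\ref{thm:IL} and~\ref{thm:Gus} give one in the other direction; for incomplete lists, the rotation poset is likewise computable in polynomial time~\cite{GI}.
\end{proof}

The fixed-parameter algorithms in~\cite[Section~8]{CR} count and sample stable matchings and find median, sex-equal and balanced ones. They use the range only through a path decomposition of $G(I)$ of width $O(k^2)$. Theorem~\ref{thm:upper} provides one, and inserting or deleting one rotation at a time puts it in the ``nice'' form they require. Those algorithms therefore apply unchanged.

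\section{Discussion and Questions}
\label{sec:discussion}

\paragraph{Euclidean preferences.}
In the Euclidean model of~\cite{CGM}, each agent has a position and a separate preference point, and ranks the others by their distance from the preference point. An agent with attribute function $x\mapsto u\cdot x$ gets the same list from the preference point $Ru$ once $R$ is large, because $|x-Ru|^2=|x|^2-2R\,u\cdot x+R^2|u|^2$. By Theorem~\ref{thm:universal}, this model realizes every finite poset in the plane.

\paragraph{Lists and range.}
Two questions from~\cite{CR} are not settled by our arguments. The women of $I(\calP)$ all use shuffles of the same two orders, but the number of different shuffles is unbounded.

\begin{que}
Which posets are realized by $(k_1,k_2)$-list instances when both $k_1$ and $k_2$ are constants?
\end{que}

There also remains a quadratic gap between Theorems~\ref{thm:construct} and~\ref{thm:upper}.

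\begin{que}
Can the rotation poset of a $k$-range instance have pathwidth $\Omega(k^2)$?
\end{que}

\end{document}
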